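# Minimax Regret without a Model and with Polylogarithmic Time per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon Markov Decision Process (MDP) with time-independent dynamics, the minimax regret is $\tilde\Theta(\sqrt{HSAT})$. The algorithms known to attain it store a transition model and plan in it, at least one step ahead. The best bounds for model-free algorithms are larger by a factor of $\sqrt H$. We show that neither the model nor the planning is needed. We give a Q-learning algorithm that acts greedily, changes one Q-value per step, and has regret $\tilde O(\sqrt{HSAT}+SAH^2)$. It uses $\tilde O(SAH)$ space and polylogarithmic worst-case time per step, so its total running time is nearly linear in the length of its own trajectory. The algorithm rests on a decomposition of the optimistic value function over dyadic rectangles of episodes and steps, which lets each sample inform all time steps through polylogarithmically many statistics.

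## 1 Introduction

A Reinforcement Learning (RL) agent pays for what it does not know in regret, and for what it learns in time and memory. Model-based algorithms estimate the transition probabilities and solve the estimated MDP. With $S$ states, $A$ actions, horizon $H$ and $T$ steps, they reach the minimax regret $\tilde O(\sqrt{HSAT})$ when the dynamics are time-independent [Azar et al., 2017; Zanette and Brunskill, 2019]. Efroni et al. [2019] showed that solving the model is unnecessary, because 1-step planning from the visited states gives the same rate. Their algorithm, EULER-GP, still stores the model, and each of its steps sums over the successors of every action. They closed by asking whether model-based learning is provably better than model-free learning.

For dynamics that change with the step, the minimax rate is $\sqrt{H^2SAT}$, and model-free algorithms attain it [Zhang et al., 2020; Li et al., 2021]. For time-independent dynamics, the setting of Efroni et al., a gap of $\sqrt H$ has remained. It has a natural source. The optimal value depends on the number of remaining steps, so there are $H$ value functions to learn. A model pools the samples of all steps and applies them to each of these functions. Q-learning spends a sample on one of them, and spending it on all of them multiplies the running time by $H$. This leads to the question: *Can the minimax regret be attained with the time and memory of Q-learning?*

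In this work we prove that it can. Our algorithm, Tiled Q-learning, has regret $\tilde O(\sqrt{HSAT}+SAH^2)$, uses $O(SAH\log K)$ space over $K$ episodes, and takes $O(\log K\log^2H+\log A)$ time in every step. To our knowledge, it is the first model-free algorithm with minimax regret in this setting. It is also the first algorithm of any kind to combine this regret with polylogarithmic worst-case time per step. Its additive term is linear in $S$, while those of the model-based algorithms in Table 1 are quadratic.

The contributions are as follows. We first show how to split an optimistic value function into nonnegative pieces, one for each dyadic rectangle of episodes and steps that contains the current time. A piece shared by $L$ steps has variance $O(L)$ per step on average, under every policy. This exactly offsets the cost of learning $H/L$ such pieces separately. Next, we turn the decomposition into an algorithm that estimates each piece from the samples falling in its rectangle. We then bound the regret by charging the changes of the value function to the regret itself, and derive a Probably Approximately Correct (PAC) bound from the same argument. Finally, we give an implementation with the stated worst-case cost.

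| Algorithm | Regret | Time per episode | Space |
|---|---|---|---|
| EULER [Zanette and Brunskill, 2019] | $\sqrt{HSAT}+S^2AH^2+S^{3/2}AH^{5/2}$ | $\mathcal NSAH$ | $SH+\mathcal NSA$ |
| EULER-GP [Efroni et al., 2019] | $\sqrt{HSAT}+S^2AH^2+S^{3/2}AH^{5/2}$ | $\mathcal NAH$ | $SH+\mathcal NSA$ |
| MVP [Zhang et al., 2021] | $\sqrt{HSAT}+S^2AH$ | $\mathcal NSAH$ | $SH+\mathcal NSA$ |
| Q-learning [Jin et al., 2018] | $\sqrt{H^3SAT}+$ lower order | $AH$ | $SAH$ |
| Q-EarlySettled [Li et al., 2021] | $\sqrt{H^2SAT}+SAH^6$ | $AH$ | $SAH$ |
| **Tiled Q-learning** | $\sqrt{HSAT}+SAH^2$ | $H$ | $SAH$ |
| Lower bound | $\sqrt{HSAT}$ | $H$ | – |

**Table 1:** Worst-case guarantees for time-independent finite-horizon MDPs, up to logarithmic factors. Here $\mathcal N\le S$ is the largest number of successors of a state-action pair. For the regret lower bound, see Osband and Van Roy [2016] and Domingues et al. [2021].

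## 2 Notations and Definitions

An MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and a horizon $H\ge2$. Playing a pair $x=(s,a)$ yields a random reward in $[0,1]$ with mean $r(x)$ and a next state drawn from $p(\cdot\mid x)$. Both distributions are unknown and do not depend on the step. For $f:\mathcal S\to\mathbb R$, we write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f$ under $p(\cdot\mid x)$.

Episodes are numbered $k=0,\dots,K-1$, with $K\ge2$ and $T=KH$. **Steps are counted downwards.** Episode $k$ starts from a state $s^k_H$, which may depend arbitrarily on the past. For $h=H-1,\dots,0$, the agent is in $s^k_{h+1}$, plays $x^k_h=(s^k_{h+1},a^k_h)$ and moves to $s^k_h$. We denote by $\mathcal F_k$ the history up to and including $s_H^k$, by $\mathcal F_K$ the whole history, and by $\mathbb E_k$ the expectation given $\mathcal F_k$.

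A policy maps a state and a step to an action. Its value $V^\pi_h(s)$ is the expected reward of the last $h$ steps, starting from $s$. The optimal values satisfy $V^*_0=0$ and $V^*_{h+1}=\mathcal TV^*_h$, where $(\mathcal Tf)(s)=\max_a\{r(s,a)+P_{s,a}f\}$. If $\pi_k$ is the policy of episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=0}^{K-1}\big(V^*_H(s^k_H)-V^{\pi_k}_H(s^k_H)\big).$$

For a confidence level $\delta\in(0,1)$, let
$$J=\lceil\log_2K\rceil,\qquad \Lambda=\lceil\log_2H\rceil,\qquad \iota=\ln(100SAT^2/\delta).$$
Each of $J$, $\Lambda$ and $1+\ln T$ is at most $\iota$. We write $y_+=\max\{y,0\}$ and $\lfloor n\rfloor_j=2^j\lfloor n/2^j\rfloor$. The symbol $\lesssim$ hides only universal constants, and $\tilde O$ also hides powers of $\iota$. Time counts arithmetic operations and memory accesses, and space counts stored numbers.

## 3 The Structure of Optimistic Values

This section concerns any sequence of nonnegative tables $Q^k_h(x)$, for $0\le k\le K$ and $0\le h<H$, that starts from $Q^0_h\equiv h+1$ and is nonincreasing in $k$. The proofs are in Appendix A.

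An additional step is worth between $0$ and $1$. Hence an upper bound on the value at one step gives an upper bound at every other step. We therefore set $U^k_0=0$ and $U^k_{h+1}(s)=\max_aQ^k_h(s,a)$, and define
$$V^k_h(s)=\min_{0\le g\le H}\big\{U^k_g(s)+(h-g)_+\big\},\qquad 0\le h\le H. \tag{1}$$

**Definition 1 (Consistency).** The tables are *consistent up to $k$* if $Q^{k'}_h(x)\ge r(x)+P_xV^{k'}_h$ for all $k'\le k$, all $h<H$ and all $x$.

**Lemma 1.** The following hold for $0\le h<H$.

1. $V^k_0=0$, $\;0\le V^k_{h+1}-V^k_h\le1$ and $V^k_{h+1}\le U^k_{h+1}$. Moreover, $V^0_h\equiv h$, and $V^k$ is nonincreasing in $k$.
2. If the tables are consistent up to $k$, then $V^k\ge V^*$, and $P_{s,a}V^k_h\le V^k_h(s)+1$ for all $(s,a)$.

The last inequality holds for every action and has the same index $h$ on both sides. It is what makes a value function of one step useful at other steps.

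### 3.1 A Decomposition over Tiles

For $0\le j<J$, cut the episodes into consecutive *windows* of length $2^j$, starting at $0$. For $0\le\ell<\Lambda$, cut the steps $\{0,\dots,H-1\}$ into *blocks* of length $2^\ell$ in the same way. The last window or block may be shorter. A *tile of level $(j,\ell)$* is the product $\tau=W\times I$ of such a window and such a block, and we write $L=2^\ell$. Each time $(k,h)$ lies in exactly one tile of each of the $J\Lambda$ levels.

Given a tile $\tau$ of level $(j,\ell)$ and any $(k,h)\in\tau$, let $D_c=V_c^{\lfloor k\rfloor_{j+1}}-V_c^{\lfloor k\rfloor_j}$. This is the drop of the value at step $c$ between two earlier episodes. Define the *tile function* $G_\tau:\mathcal S\to\mathbb R$ by
$$G_\tau=\big(D_{\lfloor h\rfloor_\ell}-2^\ell+1\big)_+-\big(D_{\lfloor h\rfloor_{\ell+1}}-2^{\ell+1}+1\big)_+. \tag{2}$$
It does not depend on the choice of $(k,h)\in\tau$, and it is known when the window of $\tau$ begins. The first term is a lower bound on the drop that is valid throughout the block. The second is the corresponding bound for the block of twice the length.

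**Lemma 2 (Tile Decomposition).**

1. For all $k<K$ and $h<H$, $\;V^k_h=h-\sum_{\tau\ni(k,h)}G_\tau$.
2. $0\le G_\tau\le2L$.
3. Let $\tau=W\times I$, where $W$ has level $j$ and starts at episode $i2^j$. If $i=0$, then $G_\tau=0$. Otherwise, $G_\tau\le V_h^{(i-1)2^j}-V_h^{i2^j}$ for every $h\in I$.

The range of $G_\tau$ alone would bound its variance by $L^2$ per step. The next lemma saves a factor of $L$.

**Lemma 3 (Total Variance of a Level).** Suppose that the tables are consistent up to $k<K$. Fix a level $(j,\ell)$, and let $\tau_h$ be the tile of this level that contains $(k,h)$. For every policy and every initial state, the trajectory $x_{H-1},\dots,x_0$ satisfies
$$\mathbb E\sum_{h=0}^{H-1}\mathrm{Var}_{x_h}(G_{\tau_h})\le40HL.$$

A level has about $SAH/L$ combinations of a pair and a block, and its total variance over $T$ steps is about $LT$. The product is $HSAT$ for every $L$. This is the source of the minimax rate.

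## 4 Exploration without a Model: Tiled Q-learning

By Lemma 2, $P_xV^k_h=h-\sum_{\tau\ni(k,h)}P_xG_\tau$. A lower confidence bound on each $P_xG_\tau$ thus gives an optimistic target for $Q_h(x)$. Algorithm 1 computes each of these bounds from the visits to $x$ inside $\tau$. Long blocks pool the samples of many steps, and short blocks supply corrections of small range.

> **Algorithm 1: Tiled Q-learning**
>
> Initialize $Q_h\equiv h+1$ for $0\le h<H$. Let $Q^k$ denote the table at the start of episode $k$. It defines $V^k$ by (1) and the tile functions by (2).
>
> For $k=0,\dots,K-1$ and $h=H-1,\dots,0$:
>
> 1. In state $s$, play the first action $a\in\arg\max_{a'}Q_h(s,a')$. Observe the reward and the next state $s'$. Let $x=(s,a)$.
> 2. Update the total visit count $N$ and the average reward $\hat r$ of $x$.
> 3. For each tile $\tau\ni(k,h)$, add the sample $G_\tau(s')$ to the record of $(x,\tau)$. This record holds the count $n$, the mean $\hat\mu$ and the empirical variance $\hat v$ (normalized by $n$) of its samples. Set
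> $$\underline\mu_\tau=\Big(\hat\mu-\sqrt{2\hat v\iota/n}-6L\iota/n\Big)_+.$$
> 4. Set $q=\hat r+\sqrt{\iota/N}+h-\sum_{\tau\ni(k,h)}\underline\mu_\tau$ and $Q_h(x)\leftarrow\min\{Q_h(x),q_+\}$.

When step $h$ is played, $Q_h$ has not yet changed in the current episode. So $\pi_k$ is the greedy policy of $Q^k$, and it is $\mathcal F_k$-measurable.

### 4.1 Regret and PAC Analysis

**Theorem 4 (Regret Bound).** For every MDP, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim\iota^3\sqrt{HSAT}+\iota^6SAH^2.$$

*Proof sketch.* The full proof is in Appendix B. With high probability the tables stay consistent. The regret is then at most the expected sum $\rho$ of the Bellman residuals $Q^k_h(x)-r(x)-P_xV^k_h$ along the trajectories. A residual splits into the decrease of the Q-value at that visit and the estimation errors of the current target. The decreases sum to at most $SAH^2$.

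The difficulty is that estimation restarts in every window, and a level can have as many as $K$ windows. Fix a pair and a block, and follow the overestimation $V^k-V^*$ at the successors of the pair. It decreases with $k$, so it can halve in only $O(\log H)$ windows. In those windows we use Lemma 3, which gives $\tilde O(\sqrt{HSAT})$ in total.

In the other windows, the mean of the tile function is at most the decrease of the overestimation. The overestimation is in turn at most $\rho$ when summed over the episodes at any one step. These windows cost $\tilde O(\sqrt{HSAT}+\sqrt{SAH^2\rho})$. Solving the resulting inequality for $\rho$ gives the theorem. ∎

The bound matches the lower bound up to logarithmic factors once $K\ge SAH^2$. The proof applies to any set of episodes that are selected before they are played, which gives the following.

**Corollary 5 (PAC Bound).** Fix $\epsilon>0$, which the algorithm need not know. With probability at least $1-\delta$, the number $N_\epsilon$ of episodes $k<K$ with $V^*_H(s^k_H)-V^{\pi_k}_H(s^k_H)>\epsilon$ satisfies
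$$N_\epsilon\lesssim\iota^6\Big(\frac{SAH^2}{\epsilon^2}+\frac{SAH^2}{\epsilon}\Big).$$

### 4.2 Time and Space

The algorithm never builds $V^k$ or $G_\tau$ as vectors. It only evaluates them at the state it has just observed. The proof of the next theorem is in Appendix C.

**Theorem 6 (Complexity).** Algorithm 1 can be implemented with $O(SAH\log K)$ space, constant initialization time, and $O(\log K\log^2H+\log A)$ worst-case time per step.

## 5 Related Work

**Greedy policies.** Acting greedily on a decreasing optimistic value goes back to real-time dynamic programming [Barto et al., 1995]. Efroni et al. [2019] bounded its regret by charging each episode to the decrease of the value, and extended the argument to learned models. We use their charging argument for the decreases of the Q-values. Chen et al. [2021] combine 1-step planning with sparse updates in stochastic shortest path problems, where the optimal value does not depend on the step. Their model-based algorithm stores the transitions, and their model-free one has an additive term quadratic in $S$.

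**Model-based regret bounds.** MVP [Zhang et al., 2021] has the rate in Table 1 under a weaker assumption on the rewards. It replans only $\tilde O(SA)$ times, so its *amortized* time per step becomes small for large $T$. However, each replanning is a full solution of a stored model. Zhou et al. [2026] remove the logarithmic dependence on $H$, with an additive term $S^8A^3$ for rewards normalized to total at most one. Zhang et al. [2024] remove the additive term for step-dependent dynamics, where the rate is larger by $\sqrt H$.

**Model-free regret bounds.** Jin et al. [2018] gave the first $\sqrt T$ regret bound for Q-learning. Zhang et al. [2020] and Li et al. [2021] reached $\sqrt{H^2SAT}$ by splitting the value into a reference and an advantage. These algorithms keep the samples of different steps apart. The tile decomposition can be read as a hierarchy of references that are shared between steps.

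**Multilevel estimation.** With a generative model, variance-reduced value iteration estimates differences of value functions [Sidford et al., 2018; Jin et al., 2024]. The closest technique to ours is that of Chen et al. [2026], who obtain optimal model-free sample complexity for discounted and average-reward MDPs with a generative model. They decompose a decreasing value function over dyadic snapshots. They also show that a difference of two functions satisfying the upper Bellman inequality has total variance linear in its range. Our windows and the argument of Lemma 3 use these two ideas.

Their algorithm chooses its samples, limits how fast values may fall, and learns a single value function. An online finite-horizon learner has no control over its samples and has $H$ value functions to learn. Our new ingredients are the decomposition across steps in (1)–(2) and the analysis of unrestricted decreases in Lemma 10. The word *tile* is borrowed from tile coding [Sutton and Barto, 2018].

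## 6 Conclusions and Future Work

In time-independent finite-horizon MDPs, the minimax regret can be attained without a transition model and at polylogarithmic cost per step. In the leading term of the worst-case regret, model-based learning therefore has no polynomial advantage, even against algorithms restricted to the running time of Q-learning.

Several questions remain. We do not know whether the additive term $SAH^2$ can be removed at this computational cost. It is smaller than that of MVP only when $S>H$. We have not obtained the problem-dependent bounds of EULER-GP, and our decomposition uses the bound on the reward of a single step, so it does not give horizon-free rates. Lastly, the logarithmic factors are not optimized, and we have not evaluated the algorithm empirically.

## References

- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
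- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.
- L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*, 2021.
- Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
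- G. Li, L. Shi, Y. Chen, Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.
- I. Osband, B. Van Roy. On lower bounds for regret in reinforcement learning. arXiv:1608.02732, 2016.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
- R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 2018.
- A. Zanette, E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
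- Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
- R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A: Proofs of Section 3

Since $L\le2^{\Lambda-1}<H$, each level has $\lceil H/L\rceil\le2H/L$ blocks. We use this repeatedly.

**Proof of Lemma 1.** (1) Each term in the minimum (1) is nondecreasing and 1-Lipschitz in $h$, so the minimum is too. Since $U^k\ge0$ and $U^k_0=0$, we have $V^k_0=0$. Taking $g=h+1$ gives $V^k_{h+1}\le U^k_{h+1}$. Since $U^0_g\equiv g$, we have $V^0_h\equiv h$. Monotonicity in $k$ is inherited from $Q^k$.

(2) We omit the index $k$. For $g\ge1$, part (1) gives $V_h\le V_{g-1}+(h+1-g)_+$, and consistency gives $\mathcal TV_{g-1}\le U_g$. Therefore
$$\mathcal TV_h\le U_g+(h+1-g)_+.$$
This also holds for $g=0$, because $V_h\le h$. Minimizing over $g$ yields $\mathcal TV_h\le V_{h+1}$. Induction on $h$ now gives $V\ge V^*$. As rewards are nonnegative, $P_{s,a}V_h\le V_{h+1}(s)\le V_h(s)+1$. ∎

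**Proof of Lemma 2.** By Lemma 1, $D_c\ge0$ and $D_0=0$. Also, $D_c$ is 1-Lipschitz in $c$, as a difference of two sequences with increments in $[0,1]$.

(1) For fixed $j$, the sum of (2) over $\ell$ telescopes. Since $\lfloor h\rfloor_0=h$ and $\lfloor h\rfloor_\Lambda=0$, it equals $D_h=V_h^{\lfloor k\rfloor_{j+1}}-V_h^{\lfloor k\rfloor_j}$. Since $\lfloor k\rfloor_0=k$ and $\lfloor k\rfloor_J=0$, summing over $j$ gives $V^0_h-V^k_h=h-V^k_h$.

(2) Let $c=\lfloor h\rfloor_\ell$ and $c'=\lfloor h\rfloor_{\ell+1}$, so that $c-c'\in\{0,L\}$. The arguments of the two positive parts in (2) differ by $D_c-D_{c'}+L\in[0,2L]$. The map $y\mapsto y_+$ is nondecreasing and 1-Lipschitz, so $G_\tau\in[0,2L]$.

(3) If $i$ is even, then $D=0$ and $G_\tau=0$, and the claim holds. If $i$ is odd, then $D_h=V_h^{(i-1)2^j}-V_h^{i2^j}$. Every $h\in I$ is within $L-1$ of $c$, so $G_\tau\le(D_c-L+1)_+\le D_h$. ∎

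**Proof of Lemma 3.** Write $V^{\rm old}=V^{\lfloor k\rfloor_{j+1}}$ and $V^{\rm new}=V^{\lfloor k\rfloor_j}$. For a step $h$, let $c=\lfloor h\rfloor_\ell$ and $c'=\lfloor h\rfloor_{\ell+1}$, and set
$$f^1_h=V^{\rm old}_c,\qquad f^2_h=\min\{V^{\rm old}_c,\;V^{\rm new}_c+L-1\},$$
$$f^3_h=V^{\rm old}_{c'},\qquad f^4_h=\min\{V^{\rm old}_{c'},\;V^{\rm new}_{c'}+2L-1\}.$$
The identity $(u-v)_+=u-\min\{u,v\}$ shows that $G_h:=G_{\tau_h}=f^1_h-f^2_h-f^3_h+f^4_h$.

Each $f^m_h$ takes values in $[0,H]$ and is nondecreasing in $h$. The property "$P_{s,a}f\le f(s)+1$ for all $(s,a)$" is preserved by adding constants and by taking pointwise minima. By Lemma 1, each $f^m_h$ therefore has it. Thus
$$e^m_h:=f^m_h(s_{h+1})+1-P_{x_h}f^m_h\ge0.$$
Put $f^m_{-1}=0$. Using $\mathbb E\,P_{x_h}f^m_h=\mathbb E f^m_h(s_h)\ge\mathbb E f^m_{h-1}(s_h)$, we get
$$\mathbb E\sum_he^m_h\le H+\mathbb E\sum_h\big(f^m_h(s_{h+1})-f^m_{h-1}(s_h)\big)=H+f^m_{H-1}(s_H)\le2H. \tag{3}$$

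Next, $G_h(s_{h+1})-P_{x_h}G_h=e^1_h-e^2_h-e^3_h+e^4_h$. Since $0\le G_h\le2L$,
$$\begin{aligned}\mathrm{Var}_{x_h}(G_h)&=\big[P_{x_h}G_h^2-G_h(s_{h+1})^2\big]+\big[G_h(s_{h+1})^2-(P_{x_h}G_h)^2\big]\\&\le\big[P_{x_h}G_h^2-G_h(s_{h+1})^2\big]+4L\sum_{m=1}^4e^m_h.\end{aligned}$$
The function $G_h$ is the same for all steps of a block. So the expectation of the first bracket telescopes over each block, to at most $4L^2$. Together with (3), the total is at most $(2H/L)\cdot4L^2+4L\cdot4\cdot2H=40HL$. ∎

## Appendix B: Proof of Theorem 4

### B.1 Failure Events

**Lemma 7.** Let $Y_k\in[0,b]$ be $\mathcal F_{k+1}$-measurable. Each of the following holds with probability at least $1-e^{-\iota}$:
$$\sum_kY_k\le2\sum_k\mathbb E_kY_k+b\iota,\qquad\qquad\sum_k\mathbb E_kY_k\le2\sum_kY_k+2b\iota.$$

*Proof.* For $y\in[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence both $\exp\sum_k(Y_k-2\mathbb E_kY_k)/b$ and $\exp\sum_k(\frac12\mathbb E_kY_k-Y_k)/b$ have expectation at most $1$. Apply Markov's inequality. ∎

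We also use the empirical Bernstein inequality [Audibert et al., 2009, Theorem 1]. For $n$ i.i.d. samples in $[0,b]$ with mean $\mu$, empirical mean $\hat\mu$ and empirical variance $\hat v$, with probability at least $1-3e^{-\iota}$,
$$|\hat\mu-\mu|\le w:=\sqrt{2\hat v\iota/n}+3b\iota/n.$$

**Lemma 8.** There is an event $\mathcal E$ of probability at least $1-66SAT^2e^{-\iota}$ on which the following hold at every step of Algorithm 1. First, $|\hat r-r(x)|\le\sqrt{\iota/N}$. Second, for every current tile $\tau$, the error $\mathrm{err}_\tau=P_xG_\tau-\underline\mu_\tau$ is nonnegative and satisfies both
$$\mathrm{err}_\tau\le4\sqrt{\mathrm{Var}_x(G_\tau)\,\iota/n}+18L\iota/n, \tag{4}$$
$$\mathrm{err}_\tau\le10\sqrt{L\,(P_xG_\tau)\,\iota/n}. \tag{5}$$

*Proof.* Fix $x$ and $\tau$, and condition on the history at the start of the window of $\tau$. This fixes $G_\tau$. Whether a step is a visit to $x$ inside $\tau$ is decided before its next state is drawn. So the next states at the successive visits are i.i.d. from $p(\cdot\mid x)$, after we extend the sequence by independent draws if it has fewer than $T$ terms.

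Fix $n\le T$, and let $b=2L$, $\mu=P_xG_\tau$ and $\sigma^2=\mathrm{Var}_x(G_\tau)$. Apply the first inequality of Lemma 7 to the squared deviations of the first $n$ samples from $\mu$. With probability at least $1-e^{-\iota}$, it gives $\hat v\le2\sigma^2+b^2\iota/n$. If the empirical Bernstein inequality also holds, then $\underline\mu_\tau=(\hat\mu-w)_+$ satisfies
$$0\le\mu-\underline\mu_\tau\le2w\le4\sigma\sqrt{\iota/n}+9b\iota/n.$$
This is (4). In addition, $\mathrm{err}_\tau\le\mu$ and $\sigma^2\le2L\mu$. Therefore
$$\mathrm{err}_\tau\le4\sqrt{2L\mu\iota/n}+\min\{\mu,18L\iota/n\}\le(4\sqrt2+\sqrt{18})\sqrt{L\mu\iota/n},$$
which gives (5).

Over all levels there are at most $4K$ windows and $4H$ blocks, hence at most $16T$ tiles. A union bound over $(x,\tau,n)$ costs $64SAT^2e^{-\iota}$. Hoeffding's inequality for the rewards, with a union bound over $(x,N)$, costs at most $2SATe^{-\iota}$. ∎

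### B.2 Tiled Q-learning Is Optimistic

**Lemma 9.** On $\mathcal E$, the tables are consistent up to $K$. Moreover, at each time $(k,h)$, with $x=x^k_h$,
$$Q^{k+1}_h(x)-r(x)-P_xV^k_h\le2\sqrt{\iota/N}+\sum_{\tau\ni(k,h)}\mathrm{err}_\tau. \tag{6}$$

*Proof.* By Lemma 2(1), the target $q$ satisfies
$$q-r(x)-P_xV^k_h=\big(\hat r-r(x)+\sqrt{\iota/N}\big)+\sum_{\tau\ni(k,h)}\mathrm{err}_\tau.$$
On $\mathcal E$, the right side is nonnegative and at most the right side of (6). In particular $q_+=q$, and (6) follows from $Q_h^{k+1}(x)\le q$.

The initial table is consistent, because $h+1\ge r(x)+h$. Suppose that the tables are consistent up to $k$. Each entry $Q^{k+1}_h(x)$ is either unchanged or equal to a target of episode $k$. In both cases it is at least $r(x)+P_xV^k_h\ge r(x)+P_xV^{k+1}_h$. ∎

### B.3 The Estimation Error of One Level

Let $\mathcal K$ be any set of episodes. Fix a level $(j,\ell)$. Let $\tau(k,h)$ be its tile containing $(k,h)$, and let $\mathrm{err}^{j,\ell}_{k,h}$ be the error of that tile at time $(k,h)$. Define
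$$X_{j,\ell}=\sum_{k\in\mathcal K}\sum_h\mathrm{Var}_{x^k_h}(G_{\tau(k,h)}),\qquad Z=\sum_{k\in\mathcal K}\sum_h\Big(1+P_{x^k_h}(V^k_h-V^*_h)\Big).$$

**Lemma 10.** On $\mathcal E$,
$$\sum_{k\in\mathcal K}\sum_h\mathrm{err}^{j,\ell}_{k,h}\le16\iota\sqrt{SAH\,X_{j,\ell}/L}+40\iota\sqrt{SAH\,Z}+72\iota^3SAH.$$

*Proof.* Fix a pair $x$ and a block $I$ of level $\ell$. Let $W_0,\dots,W_{m-1}$ be the windows of level $j$, and let $t_i=\min\{i2^j,K\}$ for $0\le i\le m$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $G_{W_i\times I}$ under $p(\cdot\mid x)$. Let $n_i$ be the number of visits to $x$ inside $W_i\times I$ during episodes of $\mathcal K$. At the $u$-th such visit, the count of the record is at least $u$. By Lemma 2(3), the window $W_0$ contributes no error.

Define
$$\beta_i=1+\min_{h\in I}P_x(V^{t_i}_h-V^*_h).$$
By Lemmas 1 and 9, $H\ge\beta_0\ge\dots\ge\beta_m\ge1$. For $1\le i<m$, apply Lemma 2(3) at the step that attains the minimum in $\beta_{i-1}$. This gives $\mu_i\le\beta_{i-1}-\beta_i$, and hence
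$$\sum_{i=1}^{m-1}\frac{\mu_i}{\beta_{i-1}}\le\sum_{i=1}^{m-1}\ln\frac{\beta_{i-1}}{\beta_i}\le\ln H\le\iota. \tag{7}$$
For $1\le i<m$, call the triple $(x,I,i)$ *steep* if $\beta_{i-1}>2\beta_{i+1}$, and *flat* otherwise.

**Steep triples.** For fixed $(x,I)$, steep indices of the same parity correspond to non-overlapping halvings of $\beta$. So there are at most $2\Lambda\le2\iota$ steep indices, and at most $4\iota SAH/L$ steep triples in total. By (4), the errors of one triple sum to at most
$$\sum_{u=1}^{n_i}\Big(4\sigma_i\sqrt{\iota/u}+18L\iota/u\Big)\le8\sqrt{\iota n_i\sigma_i^2}+18L\iota^2.$$
The sum of $n_i\sigma_i^2$ over all triples is at most $X_{j,\ell}$. By the Cauchy–Schwarz inequality, the steep triples contribute at most $16\iota\sqrt{SAH\,X_{j,\ell}/L}+72\iota^3SAH$.

**Flat triples.** By (5) and flatness, the errors of one triple sum to at most
$$20\sqrt{\iota Ln_i\mu_i}\le20\sqrt{2\iota L}\,\sqrt{\mu_i/\beta_{i-1}}\,\sqrt{n_i\beta_{i+1}}.$$
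By (7), the sum of $\mu_i/\beta_{i-1}$ over all triples is at most $2\iota SAH/L$. A visit at time $(k,h)\in W_i\times I$ has $k<t_{i+1}$, so $\beta_{i+1}\le1+P_x(V^k_h-V^*_h)$. The sum of $n_i\beta_{i+1}$ over all triples is therefore at most $Z$. By the Cauchy–Schwarz inequality, the flat triples contribute at most
$$20\sqrt{2\iota L}\,\sqrt{2\iota SAH/L}\,\sqrt Z=40\iota\sqrt{SAH\,Z}.\qquad∎$$

### B.4 Bounding the Regret

**Proposition 11.** Let $\chi_k\in\{0,1\}$ be $\mathcal F_k$-measurable, and let $M=\sum_k\chi_k$. With probability at least $1-\delta$,
$$\sum_k\chi_k\big(V^*_H(s^k_H)-V^{\pi_k}_H(s^k_H)\big)\lesssim\iota^3H\sqrt{SAM}+\iota^6SAH^2.$$

*Proof.* Consistency up to $k$ is an $\mathcal F_k$-measurable event, and it holds on $\mathcal E$ by Lemma 9. Multiplying $\chi_k$ by its indicator changes nothing on $\mathcal E$. So we may assume that the tables are consistent up to $k$ whenever $\chi_k=1$. Let $\mathcal K=\{k:\chi_k=1\}$.

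**From regret to residuals.** For $k\in\mathcal K$, define
$$\Delta^k_h=Q^k_h(x^k_h)-r(x^k_h)-P_{x^k_h}V^k_h\in[0,H],\qquad\rho_k=\mathbb E_k\sum_h\Delta^k_h,$$
and let $\rho=\sum_{k\in\mathcal K}\rho_k$. The policy is greedy, so Lemma 1(1) gives $V^k_{h+1}(s^k_{h+1})\le Q^k_h(x^k_h)$. Thus
$$(V^k_{h+1}-V^{\pi_k}_{h+1})(s^k_{h+1})\le\Delta^k_h+P_{x^k_h}(V^k_h-V^{\pi_k}_h).$$
Unrolling this inequality and using $\Delta^k_g\ge0$ gives $\mathbb E_k(V^k_h-V^{\pi_k}_h)(s^k_h)\le\rho_k$ for every $0\le h\le H$. Since $V^{\pi_k}\le V^*\le V^k$, we conclude that
$$V^*_H(s^k_H)-V^{\pi_k}_H(s^k_H)\le\rho_k,\qquad\mathbb E_k\sum_hP_{x^k_h}(V^k_h-V^*_h)\le H\rho_k. \tag{8}$$
By the first inequality, it suffices to bound $\rho$.

**Concentration.** We apply Lemma 7 to three kinds of per-episode sums, each set to zero when $\chi_k=0$. The sums of the residuals and of $P_{x^k_h}(V^k_h-V^*_h)$ lie in $[0,H^2]$. The sum of the variances of one level lies in $[0,HL^2]$. With (8) and Lemma 3, we obtain
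$$\rho\le2\sum_{k\in\mathcal K}\sum_h\Delta^k_h+2H^2\iota, \tag{9}$$
$$Z\le MH+2H\rho+H^2\iota, \tag{10}$$
$$X_{j,\ell}/L\le80MH+H^2\iota\quad\text{for all }(j,\ell). \tag{11}$$
These are $J\Lambda+2\le T+2$ applications of Lemma 7. Together with $\mathcal E$, they all hold with probability at least $1-(66SAT^2+T+2)e^{-\iota}\ge1-\delta$. We work on this event.

**Summing the residuals.** By (6),
$$\Delta^k_h\le\big(Q^k_h-Q^{k+1}_h\big)(x^k_h)+2\sqrt{\iota/N}+\sum_{j,\ell}\mathrm{err}^{j,\ell}_{k,h}.$$
Each of the $SAH$ table entries is nonincreasing and lies in $[0,H]$, so the first terms sum to at most $SAH^2$. The episodes of $\mathcal K$ contain $MH$ steps, so by the Cauchy–Schwarz inequality the second terms sum to at most $4\sqrt{\iota SAMH}$. We bound the third terms by Lemma 10, (10) and (11), at each of the $J\Lambda\le\iota^2$ levels. Substituting in (9),
$$\rho\lesssim\iota^3\sqrt{SAH\,(MH+H\rho+H^2\iota)}+\iota^5SAH^2\lesssim\iota^3H\sqrt{SAM}+\iota^3\sqrt{SAH^2\rho}+\iota^5SAH^2.$$
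An inequality $\rho\le u+v\sqrt\rho$ implies $\rho\le2u+v^2$. Hence $\rho\lesssim\iota^3H\sqrt{SAM}+\iota^6SAH^2$. ∎

**Proof of Theorem 4.** Take $\chi_k\equiv1$ and note that $H\sqrt{SAK}=\sqrt{HSAT}$. ∎

**Proof of Corollary 5.** Let $\chi_k$ indicate that $V^*_H(s^k_H)-V^{\pi_k}_H(s^k_H)>\epsilon$. This is $\mathcal F_k$-measurable. Proposition 11 gives $\epsilon N_\epsilon\lesssim\iota^3H\sqrt{SAN_\epsilon}+\iota^6SAH^2$, and solving for $N_\epsilon$ proves the claim. ∎

## Appendix C: Proof of Theorem 6

**Greedy actions.** For each $(s,h)$, store the entries $Q_h(s,\cdot)$ at the leaves of a balanced binary tree. Each node holds the maximum of its leaves and the first action attaining it. The root gives the greedy action and $U_{h+1}(s)$. An update takes $O(\log A)$ time, and the total space is $O(SAH)$.

**Values.** Equation (1) can be written as
$$V_c(s)=\min\Big\{c+\min_{g\le c}\big(U_g(s)-g\big),\ \min_{g\ge c}U_g(s)\Big\}.$$
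For each $s$, keep a balanced binary tree over $g\in\{0,\dots,H\}$. Each node holds the minima of $U_g(s)$ and of $U_g(s)-g$ over its leaves. Evaluating $V_c(s)$ reads $O(\log H)$ nodes, and changing one $U_g(s)$ writes $O(\log H)$ nodes.

**Past values.** In episode $k$, we need these trees as they were at the start of the episodes $\lfloor k\rfloor_j$, for $0\le j\le J$. Give each node $J+1$ spare slots and a stamp $k'$, which is the last episode that wrote to it (initially $-1$). Before writing to a node in episode $k$, copy its content into every slot $j$ with $k'<\lfloor k\rfloor_j$, and then set $k'=k$.

If $k'<\lfloor k\rfloor_j$, the node has not changed since episode $\lfloor k\rfloor_j$ began, and we read its current content. Otherwise, the first write since then saved the required content in slot $j$, and no later write has replaced it. So reading a past version of a node takes $O(1)$ time, and writing a node takes $O(J)$ time. The space is $O(SHJ)$.

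**Records.** For each pair $x$, block $I$ and level $j$, keep a single record. It contains a window index, a count, a sum and a sum of squares. When the record is accessed with an outdated window index, it is first reset. There are at most $4H$ blocks, so the space is $O(SAHJ)$. The reward statistics take $O(SA)$ further space.

**Total cost.** One step evaluates the $(J+1)(\Lambda+1)$ numbers $V^{\lfloor k\rfloor_j}_{\lfloor h\rfloor_\ell}(s')$, which determine all the samples $G_\tau(s')$. It then updates $J\Lambda$ records, one action tree and one value tree. This takes $O(J\Lambda^2+\log A)$ time.

The initial content of every memory cell is an explicit function of its index. The standard lazy initialization of arrays, which keeps a stack of written indices with back pointers, therefore removes the setup time at a constant overhead in time and space. ∎
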